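\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\type}{type}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Learning Tree Ensembles with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree can be learned exactly and in polynomial time from membership and equivalence queries.
For majority votes of $\ell$ trees, such as random forests, the known algorithms remain polynomial only for constant~$\ell$.
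We show that the complexity beyond this point depends on whether the trees are limited in depth or only in size.
First, we give a deterministic algorithm that learns ensembles of $\ell$ trees of depth~$d$ in $(\ell d)^{O(d)}\cdot\poly(n,\log D)$ time, where $n$ is the number of features and $D$ their domain size.
Earlier methods have $\ell d$ or $d^2$ in the exponent.
For polylogarithmically many trees of logarithmic depth, the running time drops from $n^{O(\log n)}$ to $n^{O(\log\log n)}$.
Once $\ell$ exceeds a fixed polynomial in~$d$, the exponent is optimal under common assumptions on juntas and signatures.
Second, assuming local pseudorandom generators, we show that no superconstant number of polynomial-size trees can be learned in polynomial time.
The same holds for satisfy-$j$ DNF formulas with superconstant~$j$.
Finally, our algorithm learns every total function of randomized or quantum query complexity~$d$ in $d^{O(d)}\cdot\poly(n)$ time, which is unconditionally optimal in the quantum case.
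\end{abstract}

\section{Introduction}

A tree ensemble classifies an example by passing it through several decision trees and returning the label that most of them propose.
Random forests~\cite{Bre01} are the best-known models of this kind.
A trained ensemble is often available only as a black box that reports labels, and one may ask how much work it takes to reconstruct it.
Tram\`er et al.~\cite{TZJRR16}, who extracted single trees from prediction services, suggested that ensembles might be harder to extract.
The classical formalization of the task is exact learning from membership and equivalence queries~\cite{Ang88}, which implies PAC learning with membership queries under every distribution.

For a single tree, Bshouty~\cite{Bsh95} gave a polynomial-time algorithm, and Beimel et al.~\cite{BBBKV00} gave another one based on multiplicity automata.
Both extend to a constant number of trees.
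For constant $j$, multiplicity automata also handle \emph{satisfy-$j$ DNF} formulas, in which every input satisfies at most $j$ terms~\cite{BCV96,BBBKV00}; these include the disjunctions of $j$ trees.
Beimel et al.\ proved that the automata become superpolynomially large for $j=\omega(1)$.
This left open whether the barrier lies in the method or in the problem.
Two relaxations are tractable for any number of trees: learning under the uniform distribution~\cite{Jac97}, and learning from queries that reveal the vote count~\cite{BBBKV00}.
In this work, we treat the problem without either relaxation.

We consider the two usual ways of limiting the $\ell$ trees, by their depth~$d$ and by their size~$s$.
For $n$ Boolean features, the literature yields two algorithms.
One can regard the ensemble as a single tree with at most $2^{\ell d}$ or $(s+1)^\ell$ leaves and learn that tree; a blow-up exponential in $\ell$ is unavoidable in this conversion~\cite{VS20,KKSS23}.
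Alternatively, one can find the at most $\ell2^d$ relevant features~\cite{BHL95} and learn a polynomial threshold function of degree $d$ over them.
The best bound for depth $d$ that we are aware of is therefore
\[
  \min\bigl\{2^{O(\ell d)},\ \ell^{O(d)}\cdot2^{O(d^2)}\bigr\}\cdot\poly(n),
\]
which is $n^{O(\log n)}$ already for $\ell=d=\log n$.
Alman et al.~\cite{ANPS25} recently went beyond multiplicity automata for $k$-term DNF formulas, with running time $2^{\tilde O(\sqrt k)}\cdot\poly(n)$.
This does not help here, since a single tree may contribute $2^{d-1}$ terms.

Our main contribution is the \emph{proxy-vote algorithm}, which runs in $(\ell d)^{O(d)}\cdot\poly(n,\log D)$ time even if the features are numerical with $D$ values each (Theorem~\ref{thm:main}).
Polynomial threshold functions are easy to learn on examples with few nonzero features, because such examples activate few monomials (compare~\cite{Blu92}).
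Counterexamples, however, may be dense.
We therefore learn a second object: a rule that predicts which features the ensemble inspects.
With this rule we replace an example by a short sequence of sparse \emph{proxies} and let them vote.
The learner is never told which features are inspected.
But if the vote fails although all proxies are labeled correctly, then we can find two differently labeled examples that differ in at most $\ell d$ features, none of which the rule predicted.
One of these features must be inspected.
Algorithms that compute smallest trees and ensembles for a given data set branch over the features in which such a pair differs~\cite{OS21,KKSS23}, at a cost exponential in the total size of the model.
We instead record the pair as a linear inequality and pass it to the Perceptron algorithm.

The analysis of the vote uses the block-sensitivity argument from query complexity~\cite{Nis91,BBCMW01}.
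That functions of low sensitivity are determined by their values on sparse inputs was shown by Gopalan et al.~\cite{GNSTW16}, but their reconstruction takes time exponential in the sensitivity, which can be~$\ell d$.
With the signature technique of Angluin and Kharitonov~\cite{AK95}, we also show that a running time of $\ell^{o(d)}\cdot\poly(n)$ would yield a substantially faster algorithm for learning juntas from random examples (Theorem~\ref{thm:tight}).

Our second contribution shows that the depth bound is essential.
If local pseudorandom generators with polynomial stretch exist, then $\omega(1)$ trees of polynomial size cannot be learned in polynomial time with any kind of hypothesis, and neither can satisfy-$\omega(1)$ DNF formulas (Theorem~\ref{thm:deep} and Corollary~\ref{cor:deep}).
The barrier found by Beimel et al.\ thus lies in the problem.
The closest earlier result is due to Daniely and Vardi~\cite{DV21}, who used local generators to show that $\omega(1)$-term DNF formulas are hard to learn from random examples.
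These formulas are easy to learn with queries~\cite{BR95}, and disabling the queries with a generic signature scheme adds a number of trees that grows with the security parameter.
We need only a constant number of additional trees.

Altogether, the number of trees enters the exponent of the running time for deep trees, but only its base for shallow ones.
The two lower bounds are conditional, and for shallow trees they leave open whether our algorithm is optimal when $\ell$ is below a fixed polynomial in~$d$.
Section~\ref{sec:ext} extends the algorithm to weighted votes, several classes, and quantum query algorithms, and reduces the number of queries to a polynomial.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$.
An \emph{example} is a vector $x\in\{0,\dots,D-1\}^n$, where $D\ge2$, and $x[i]$ is its value in \emph{feature}~$i$.
The features are \emph{Boolean} if $D=2$.
We let $\diff(x,y)=\{i\mid x[i]\ne y[i]\}$.
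For $I\subseteq[n]$, the example $x|_I$ agrees with $x$ on $I$ and is zero elsewhere.
An example is \emph{$k$-sparse} if it has at most $k$ nonzero entries.
The norm $\|\cdot\|$ is Euclidean, and $\sgn(0)=+1$.

Each inner node of a \emph{decision tree} is a \emph{cut}, that is, a test $x[i]\ge\theta$ with $\theta\in[D-1]$, and each leaf has a label in $\{-1,+1\}$.
The \emph{size} of the tree is its number of cuts, and its \emph{depth} is the largest number of cuts on a root-leaf path.
An \emph{ensemble} $T_1,\dots,T_\ell$ computes $f(x)=\sgn\sum_jT_j(x)$.
Reading $+1$ as true, a conjunction or disjunction of $r$ trees becomes an ensemble of $2r-1$ trees by adding $r-1$ constant trees.
Throughout, $\ell\ge2$ and $d\ge1$ are upper bounds on the number of trees and on their depth.

A \emph{membership query} for an example $x$ returns $f(x)$.
An \emph{equivalence query} for a circuit $h$ either confirms that $h=f$ or returns an arbitrary \emph{counterexample} $x$ with $h(x)\ne f(x)$.
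Our problem is the following.

\begin{quote}
\textsc{Exact Ensemble Learning}\\
\emph{Instance:} Integers $n$, $D$, $\ell$, a depth or size bound, and both kinds of queries to the function $f$ of an ensemble that obeys these bounds.\\
\emph{Task:} Output a circuit that computes $f$.
\end{quote}

Our lower bounds hold for an easier task.
A \emph{PAC learner} receives independent labeled examples from an arbitrary unknown distribution and outputs a circuit whose expected error under this distribution is at most~$1/10$.
An exact learner with running time $\tau$ yields a PAC learner with membership queries and running time $\poly(\tau,n,\log D)$~\cite{Ang88}.
A \emph{$d$-junta} is a Boolean function that depends on at most $d$ of its variables.

We use two cryptographic assumptions, each in one theorem.
A \emph{local pseudorandom generator} is a family of maps $G\colon\{0,1\}^N\to\{0,1\}^{N^2}$ in which every output bit depends on at most $k=O(1)$ input bits, and whose output on a uniform seed no polynomial-size circuit family distinguishes from uniform with non-negligible advantage.
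Any output length $N^{1+\Omega(1)}$ gives an equivalent assumption, by composing the generator a constant number of times.
See~\cite{AK19,JLS21} for constructions and uses.

A \emph{subexponentially secure signature scheme} has polynomial-time algorithms for key generation, stateless signing, and deterministic verification, and honest signatures always verify.
Moreover, there is a constant $\alpha\in(0,1]$ such that, for large security parameter $\lambda$, no circuit of size $2^{\lambda^\alpha}$ with the verification key and a signing oracle can sign a new message with probability~$1/100$.
Such schemes follow from subexponentially secure one-way functions~\cite{Rom90}.

Finally, we need the Perceptron convergence theorem.

\begin{lemma}[\cite{Nov62}]\label{lem:perceptron}
Let $u^*,a_1,\dots,a_t$ be vectors such that, for all $j\in[t]$, we have $\|a_j\|^2\le H$, $\ip{a_j}{u^*}\ge\gamma>0$, and $\ip{a_j}{a_1+\dots+a_{j-1}}\le0$.
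Then $t\le H\|u^*\|^2/\gamma^2$.
\end{lemma}
\begin{proof}
The sum $u$ of all $a_j$ satisfies $\|u\|^2\le tH$ and $t\gamma\le\ip{u}{u^*}\le\|u\|\,\|u^*\|$.
\end{proof}

\section{Tree Ensembles Versus Linear Functions}

We first show that both the label of an example and the features inspected on it are given by linear functions of small norm.

Let $b=\lceil\log_2D\rceil$.
An \emph{atom} is the indicator function of a condition $a2^j\le x[i]<(a+1)2^j$ with $i\in[n]$, $0\le j<b$, and $1\le a<2^{b-j}$.
For Boolean features, the atoms are the features themselves.
Let $\phi(x)$ be the $0/1$ vector that has one coordinate for each set of at most $d$ atoms, containing the product of these atoms at~$x$.
The empty product is~$1$.
A zero entry of $x$ satisfies no atom, and a nonzero entry satisfies at most $b$ atoms.
This gives the following.

\begin{observation}\label{obs:sparse}
If $y$ is $k$-sparse, then $\phi(y)$ has at most $(kb+1)^d$ nonzero entries.
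\end{observation}

\begin{definition}
Let $\delta$ and $A$ be positive integers.
A \emph{$(\delta,A)$-description of degree~$d$} of a $\{-1,+1\}$-valued function $f$ consists of vectors $p^*$ and $q^*=(q^*_1,\dots,q^*_n)$ with $\|p^*\|,\|q^*\|\le A$ such that, writing $Q_i(y)=\ip{q^*_i}{\phi(y)}$, all examples $y,y'$ satisfy:
\begin{enumerate}
\item[(D1)] $f(y)\cdot\ip{p^*}{\phi(y)}\ge1$;
\item[(D2)] $Q_i(y)\ge0$ for all $i\in[n]$, and $\sum_{i\in[n]}Q_i(y)\le\delta$;
\item[(D3)] if $f(y)\ne f(y')$, then $\sum_{i\in\diff(y,y')}Q_i(y)\ge1$.
\end{enumerate}
\end{definition}

In the language of query complexity, (D2) and (D3) say that the numbers $Q_i(y)$ form a fractional certificate for~$y$ (see~\cite{Aar08}).
We additionally require this certificate to be a low-degree function of~$y$.

\begin{lemma}\label{lem:description}
An ensemble of at most $\ell$ trees of depth at most $d$ has a $(\delta,A)$-description of degree $d$ with $\delta=\ell d$ and $A=3\ell d(2b+2)^d$.
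Moreover, $\|p^*\|_1,\|q^*\|_1\le A$.
\end{lemma}
\begin{proof}
For $\theta\ge1$, the binary expansion of $2^b-\theta$ partitions $\{\theta,\dots,2^b-1\}$ into at most $b$ dyadic intervals, none of which contains~$0$.
Thus each cut is a sum of at most $b$ atoms, and its negation is $1$ minus this sum.
The indicator function of reaching a given leaf is a product of at most $d$ such expressions.
It is hence a linear function of $\phi(y)$ whose coefficients have $1$-norm at most $(b+1)^d$.
The ensemble has at most $\ell2^d$ leaves.

Let $p^*$ represent $1+2\sum_jT_j(y)$.
Then (D1) holds and $\|p^*\|_1\le1+2\ell(2b+2)^d\le A$.

Let $Q_i(y)$ be the number of cuts in feature $i$ on the paths that $y$ follows through the trees.
This is the sum of all leaf indicators, each multiplied by the number of cuts in feature $i$ above that leaf.
For each leaf, these multipliers sum to at most~$d$.
We obtain $q^*$ with $\|q^*\|_1\le\ell d(2b+2)^d$, and (D2) holds.
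If $f(y)\ne f(y')$, then $y$ and $y'$ reach different leaves in some tree.
The last common node of their paths is a cut in a feature of $\diff(y,y')$, which proves~(D3).
\end{proof}

The next lemma collects two consequences of (D2) and (D3).
Both are standard facts about block sensitivity~\cite{Nis91}.

\begin{lemma}\label{lem:blocks}
Let $f$ have a $(\delta,A)$-description.
\begin{enumerate}
\item[(i)] If $f(x_j)\ne f(x)$ for all $j\in[r]$ and the sets $\diff(x,x_j)$ are pairwise disjoint, then $r\le\delta$.
\item[(ii)] Given $y,y'$ with $f(y)\ne f(y')$, one can find with $O(n^2)$ membership queries a set $B\subseteq\diff(y,y')$ with $1\le|B|\le\delta$ and $\sum_{i\in B}Q_i(y)\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), by (D3) and (D2) we have $r\le\sum_j\sum_{i\in\diff(x,x_j)}Q_i(x)\le\delta$.

For (ii), as long as possible, reset an entry $y'[i]$ with $i\in\diff(y,y')$ to $y[i]$ in such a way that $f(y')\ne f(y)$ remains true.
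There are at most $n$ resets, and each search for a reset takes at most $n$ queries.
Let $B=\diff(y,y')$ at the end.
Then $B\ne\emptyset$, and (D3) gives the inequality.
Resetting any single feature of $B$ changes the label of~$y'$, so (i), applied with $x=y'$, gives $|B|\le\delta$.
\end{proof}

\section{The Proxy-Vote Algorithm}

We now turn descriptions into a learning algorithm.

\begin{theorem}\label{thm:main}
Ensembles of at most $\ell$ trees of depth at most $d$ can be learned exactly by a deterministic algorithm in $(\ell d)^{O(d)}\cdot\poly(n,\log D)$ time.
\end{theorem}

Suppose for a moment that we knew $q^*$.
To classify $x$, we could start with the all-zero example, look up the features that the ensemble inspects on it, copy their values from~$x$, and repeat.
This produces a sequence of sparse examples, and at most $\delta$ of them have a label different from~$f(x)$.
The algorithm runs this process with estimates of $p^*$ and~$q^*$.
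It copies many more features per round than the ensemble can inspect.
Most of the copied features are then useless, so a small set of overlooked features that contains an inspected one deserves a higher average score than the copied ones.
This comparison drives the updates.

Formally, let $K=2\delta^2$ and $R=2\delta+1$.
We maintain integer vectors $p$ and $q=(q_1,\dots,q_n)$.
For an example $x$, put $I_1=\emptyset$ and define the following for $r=1,\dots,R$.
\begin{itemize}
\item The $r$th \emph{proxy} is $y_r=x|_{I_r}$, and its \emph{vote} is $v_r=\sgn\ip{p}{\phi(y_r)}$.
\item The $r$th \emph{list} $L_r$ consists of the $K$ features $i\in[n]\setminus I_r$ with the largest \emph{scores} $\ip{q_i}{\phi(y_r)}$, with ties broken by index.
If fewer than $K$ features remain, then $L_r$ contains all of them.
Put $I_{r+1}=I_r\cup L_r$.
\item The example $x_r$ is obtained from $x$ by setting the features in $L_r$ to zero.
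\end{itemize}
The hypothesis is $h_{p,q}(x)=\sgn(v_1+\dots+v_R)$.
The lists are pairwise disjoint, and every proxy is $4\delta^3$-sparse because $(R-1)K=4\delta^3$.
Algorithm~\ref{alg:proxy} shows how $p$ and $q$ are updated.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Queries to a function $f$ with a $(\delta,A)$-description of degree $d$.}
\KwOut{A circuit that computes $f$.}
$p\gets0$, $q\gets0$\;
\While{the equivalence query for $h_{p,q}$ returns a counterexample $x$}{
  compute $y_r,v_r,L_r,x_r$ for all $r\in[R]$, and query $f$ at $x$, all $y_r$, and all $x_r$\;
  \eIf{$v_r\ne f(y_r)$ for some $r$}{
    $p\gets p+f(y_r)\,\phi(y_r)$ for one such $r$\label{line:label}\;
  }{
    choose $r$ with $f(y_r)\ne f(x)=f(x_r)$\label{line:choose}\;
    $B\gets$ the set given by Lemma~\ref{lem:blocks}(ii) for $y=y_r$ and $y'=x_r$\;
    add $K\phi(y_r)$ to $q_i$ for each $i\in B$, and subtract $|B|\,\phi(y_r)$ from $q_i$ for each $i\in L_r$\label{line:rank}\;
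  }
}
\Return{$h_{p,q}$}
\caption{Learning by proxy votes.}\label{alg:proxy}
\end{algorithm}

\begin{lemma}\label{lem:missed}
Whenever Line~\ref{line:choose} is reached, a suitable index $r$ exists.
For every such index, $|L_r|=K$ and $B\cap(I_r\cup L_r)=\emptyset$.
\end{lemma}
\begin{proof}
Since $h_{p,q}(x)\ne f(x)$, at least $\delta+1$ of the $2\delta+1$ votes differ from $f(x)$.
Each vote equals the true label of its proxy, so $f(y_r)\ne f(x)$ holds for at least $\delta+1$ indices.
The sets $\diff(x,x_r)\subseteq L_r$ are pairwise disjoint.
By Lemma~\ref{lem:blocks}(i), $f(x_r)\ne f(x)$ holds for at most $\delta$ indices.
Hence some $r$ satisfies $f(y_r)\ne f(x)=f(x_r)$.

Both $y_r$ and $x_r$ agree with $x$ on $I_r$, and both are zero on $L_r$.
Thus the nonempty set $B\subseteq\diff(y_r,x_r)$ avoids $I_r\cup L_r$.
In particular, $L_r$ does not contain all remaining features, and so $|L_r|=K$.
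\end{proof}

\begin{proposition}\label{prop:general}
If $f$ has a $(\delta,A)$-description of degree $d$, then Algorithm~\ref{alg:proxy} learns $f$ exactly in $(2\delta b)^{O(d)}\cdot\poly(A,n)$ time.
\end{proposition}
\begin{proof}
The algorithm stops only when $h_{p,q}=f$, so we need only bound the running time.
Let $M=(4\delta^3b+1)^d$.
By Observation~\ref{obs:sparse}, $\|\phi(y_r)\|^2\le M$ for every proxy.

First, consider a vector $a=f(y_r)\phi(y_r)$ that is added to $p$ in Line~\ref{line:label}.
The vote was wrong, so $\ip{a}{p}\le0$.
By (D1), $\ip{a}{p^*}\ge1$.
Lemma~\ref{lem:perceptron} bounds the number of these updates by $A^2M$.

Second, consider the vector $a$ that is added to $q$ in Line~\ref{line:rank}.
By Lemma~\ref{lem:missed}, the features in $B$ were candidates for $L_r$ and were not chosen.
Each of them thus has a score no larger than that of any of the $K$ features in $L_r$, and
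\[
 \ip{a}{q}=K\sum_{i\in B}\ip{q_i}{\phi(y_r)}-|B|\sum_{i\in L_r}\ip{q_i}{\phi(y_r)}\le0 .
\]
On the other hand, Lemma~\ref{lem:blocks}(ii) and (D2) give
\[
 \ip{a}{q^*}=K\sum_{i\in B}Q_i(y_r)-|B|\sum_{i\in L_r}Q_i(y_r)\ge K-\delta^2=\delta^2 .
\]
Furthermore, $\|a\|^2\le(|B|K^2+K|B|^2)M\le6\delta^5M$.
Lemma~\ref{lem:perceptron} bounds the number of these updates by $6\delta A^2M$.

Hence there are at most $7\delta A^2M$ iterations.
We store only the nonzero entries of $p$ and~$q$.
An iteration changes at most $(K+\delta)M$ entries, each by at most~$K$.
The map $\phi$ is evaluated only on proxies, where its at most $M$ nonzero entries can be listed directly.
Thus evaluating $h_{p,q}$, writing it as a circuit, and performing an update each take time polynomial in $A$, $M$, and~$n$.
\end{proof}

Together with Lemma~\ref{lem:description}, this proves Theorem~\ref{thm:main} for Boolean features.
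For large domains, it remains to remove $b$ from the base of the exponential.
We do so by discovering the relevant thresholds through binary search, as in~\cite{BGGM98}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each feature $i$, we maintain a set $\Theta_i=\{\theta_{i,1}<\dots<\theta_{i,k_i}\}$ of thresholds, initially empty, each of which occurs in a cut of the ensemble in feature~$i$.
Put $\theta_{i,0}=0$ and $D'=\ell2^d$, and note that $k_i<D'$.
Define maps $\rho$ and $e$ between $\{0,\dots,D-1\}^n$ and $\{0,\dots,D'-1\}^n$ by
\[
 \rho(x)[i]=|\{\theta\in\Theta_i\mid\theta\le x[i]\}|,\qquad e(u)[i]=\theta_{i,\min\{u[i],k_i\}} .
\]
Since $e$ acts monotonically on each feature, composing a cut with $e$ gives a cut or a constant.
Hence $g=f\circ e$ is an ensemble of at most $\ell$ trees of depth at most $d$ with domain size~$D'$.

We run Algorithm~\ref{alg:proxy} on~$g$.
Membership queries are answered through~$e$, and an equivalence query $h$ is replaced by $h\circ\rho$.
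If it is confirmed, then we are done.
Otherwise, let $x$ be the counterexample and let $x'=e(\rho(x))$.

If $f(x')=f(x)$, then $g(\rho(x))=f(x)\ne h(\rho(x))$, and we pass $\rho(x)$ on as a counterexample.
If $f(x')\ne f(x)$, then we change $x'$ into $x$ one feature at a time until the label changes, say in feature~$i$.
Binary search on this feature yields a value $\theta$ with $x'[i]<\theta\le x[i]$ and two differently labeled examples that differ only in having $\theta-1$ and $\theta$ in feature~$i$.
The ensemble therefore contains the cut $x[i]\ge\theta$.
By the definition of $x'$, we have $\theta\notin\Theta_i$.
We add $\theta$ to $\Theta_i$ and restart.

The ensemble has fewer than $\ell2^d$ cuts, which bounds the number of restarts.
In each run, $b=\lceil\log_2D'\rceil\le\ell d$.
By Lemma~\ref{lem:description} and Proposition~\ref{prop:general}, each run takes $(\ell d)^{O(d)}\cdot\poly(n,\log D)$ time, including the translation of the queries.
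\end{proof}

\begin{corollary}
Ensembles of $(\log n)^{O(1)}$ trees on $n$ Boolean features can be learned exactly in $n^{O(\log\log n)}$ time if the depth is $O(\log n)$, and in polynomial time if the depth is $O(\log n/\log\log n)$.
\end{corollary}

For this many trees, the earlier methods give polynomial time up to depth $O(\sqrt{\log n})$.
Next, we give evidence that our exponent is optimal.
The reduction is that of Angluin and Kharitonov~\cite{AK95}; we check that it preserves the depth and uses few trees.

\begin{theorem}\label{thm:tight}
Assume that a subexponentially secure signature scheme exists.
Then there is a constant $C$ such that the following holds for all large $N$ and $3\le d\le N$, with $\ell=n=N^C$.
If ensembles of at most $\ell$ trees of depth at most $d$ on $n$ Boolean features have a PAC learner with membership queries and running time $\tau\le N^d$, then $d$-juntas on $N$ variables can be learned from random examples alone, under every distribution, with expected error at most $1/9$ in $\poly(\tau,N)$ time.
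\end{theorem}
\begin{proof}
\emph{Construction:}
Let $g$ be the unknown junta.
Generate keys with security parameter $\lambda=N^{\lceil3/\alpha\rceil}$.
Write the verification of a signature $\sigma$ for a message $z\in\{0,1\}^N$ as a circuit with $\poly(N)$ gates of fan-in two.
An example is a triple $(z,\sigma,w)$, where $w$ has one bit per gate.
It is \emph{valid} if $w$ lists the correct gate values and the output gate accepts.
Let $f$ equal $g(z)$ on valid examples and $-1$ elsewhere.
This is a conjunction of one tree of depth at most three per gate, one tree for the output, and one tree of depth at most $d$ for~$g$.
For a suitable $C$, the numbers of trees and features are at most $N^C$; we pad with unused features.

Run the ensemble learner.
When it requests an example, draw $(z,g(z))$, sign $z$, and supply the resulting valid triple with label~$g(z)$.
Answer a membership query with $-1$ if it is invalid, and with the known label if it is valid and its message has been drawn before.
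In all other cases, abort with a constant hypothesis.
If the learner outputs $h$, then fix fresh random coins for the signing algorithm and output the circuit that signs $z$ with these coins and applies $h$ to the resulting triple.

\emph{Correctness:}
Until it aborts, the simulation is a correct run of the learner on $f$ with independent examples.
The expected error of our output is thus at most $1/10$ plus the probability of aborting.
A query that causes an abort contains a signature for a new message.
Hardwire a sequence of $\tau$ labeled examples of $g$ that maximizes the probability of aborting, and sign with the oracle.
This gives a forging circuit of size $\poly(\tau,N)=2^{O(N\log N)}\le2^{\lambda^\alpha}$.
Hence the probability of aborting is at most $1/100$, and $1/10+1/100<1/9$.
\end{proof}

Thus a running time of $\ell^{o(d)}\cdot\poly(n)$ would give an $N^{o(d)}$-time algorithm for $d$-juntas.
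No such algorithm is known for any superconstant $d\le\sqrt N$, a range that corresponds to $\ell\ge d^{2C}$.
For $d=\log N$, Vardi~\cite{Var26} rules out time $N^{o(d/(\log d)^2)}$ under the exponential hardness of learning with errors.

\section{Trees of Unbounded Depth}

An ensemble of $\ell$ trees of size at most $s$ is equivalent to one tree of size less than $(s+1)^\ell$~\cite{VS20,KKSS23}.
On Boolean features it can therefore be learned in $(s+1)^{O(\ell)}\cdot\poly(n)$ time~\cite{Bsh95}.
We show that, without a depth bound, the exponent has to grow with~$\ell$.

The plan is to let the ensemble compute a pseudorandom function on a domain of polynomial size, and to make it constant on all other inputs.
We obtain this function from the construction of Goldreich, Goldwasser, and Micali~\cite{GGM86} with constant depth and polynomial arity, a variant also used by Lin~\cite{Lin16}.
We express lookups in the seed by long conjunctions, as Daniely and Vardi do~\cite{DV21}.
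What defeats membership queries is that the positions to be looked up are public and that constantly many trees can check them.

\begin{theorem}\label{thm:deep}
Assume that a local pseudorandom generator exists.
Then for every $\beta\in\mathbb N$ there is a constant $\ell$ such that disjunctions of at most $\ell$ trees of size at most $n$ on $n$ Boolean features have no PAC learner with membership queries and running time $O(n^\beta)$.
\end{theorem}
\begin{proof}
Let $c=6\beta+1$, let $N$ be a large power of two, and let $n=2N^6$.
Split the output of the generator into $N$ strings of length $N$, so that $G(z)=(G_1(z),\dots,G_N(z))$.
For $o=(w,a)\in[N]^2$, the $a$th bit of $G_w(z)$ has the form
\[
 G(z)[o]=P_o\bigl(z[\Gamma_1(o)],\dots,z[\Gamma_k(o)]\bigr)
\]
with a predicate $P_o\colon\{0,1\}^k\to\{0,1\}$ and positions $\Gamma_j(o)\in[N]$.
For $u\in[N]^c$, let $F_z(u)$ be the first bit of $G_{u_1}(G_{u_2}(\cdots G_{u_c}(z)\cdots))$.

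For uniform $z$, the table of all $N^c$ values of $F_z$ is pseudorandom.
Indeed, it arises by expanding $z$ along a complete $N$-ary tree with at most $cN^{c-1}$ applications of~$G$.
Replace the outputs of these applications by uniform strings, one at a time and in order of increasing depth.
Each step replaces $G$ on an independent uniform seed, so it changes the acceptance probability of a polynomial-size circuit only negligibly.
There are polynomially many steps, and the final table is uniform.

\emph{Construction:}
Let $V$ be the node set of a complete $k$-ary tree with levels $1,\dots,c$, and let $m=|V|\ge2$.
An \emph{assignment} gives each $v\in V$ a pair $o(v)=(w(v),a(v))\in[N]^2$.
It is \emph{consistent} if
\begin{enumerate}
\item[(C1)] $a(v)=1$ for the root $v$,
\item[(C2)] $w(v)=w(v')$ whenever $v$ and $v'$ are on the same level, and
\item[(C3)] $a(v')=\Gamma_j(o(v))$ whenever $v'$ is the $j$th child of $v$.
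\end{enumerate}
For each $u\in[N]^c$, exactly one consistent assignment $o_u$ has $w(v)=u_t$ for all $t$ and all nodes $v$ on level~$t$.
There are no other consistent assignments.

For each $v\in V$, we introduce a \emph{block} of $N^2$ features $x[v,o]$ with $o\in[N]^2$, and we pad with unused features up to~$n$.
An example \emph{encodes} $u$ if, for each $v$, the only $1$ in the block of $v$ is at position $o_u(v)$.
It is \emph{valid} if it encodes some~$u$.
Validity does not depend on~$z$.

Let $\type_v(o)$ be the bit $G(z)[o]$ if $v$ is on level $c$, and the predicate $P_o$ otherwise.
A \emph{type vector} $\pi$ assigns a bit to each node on level $c$ and a $k$-ary predicate to every other node.
It is thus a formula without variables, and we call it \emph{accepting} if it evaluates to~$1$.
We use two kinds of trees.
\begin{itemize}
\item For each pair of distinct nodes $v,v'$, a \emph{checking tree} outputs $-1$ if and only if both blocks contain exactly one $1$ and the two positions satisfy those of (C1)--(C3) that involve no other node.
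\item For each accepting type vector $\pi$, a \emph{label tree} outputs $+1$ if and only if $x[v,o]=0$ for all $v$ and $o$ with $\type_v(o)\ne\pi(v)$.
\end{itemize}
Let $f_z$ be the disjunction of these trees.
Their number is at most $\ell=m^2+2^{2^km}$, which does not depend on~$N$.

A label tree is a path with at most $mN^2\le n$ cuts.
To read one block, a checking tree scans it up to the first $1$ and then verifies that the rest is zero.
This takes at most $N^4$ cuts and has $N^2$ successful outcomes, each of which is followed by reading the second block.
Hence a checking tree has size at most $N^4+N^6\le n$.

\emph{Correctness:}
Each of (C1)--(C3) involves at most two nodes.
Thus some checking tree outputs $+1$ if and only if the example is invalid, and $f_z=+1$ on all invalid examples.

Now let $x$ encode $u$, and let $\pi_u(v)=\type_v(o_u(v))$.
By (C3) and induction from level $c$ upwards, the subformula of $\pi_u$ at a node $v$ on level $t$ evaluates to the $a(v)$th bit of $G_{u_t}(\cdots G_{u_c}(z)\cdots)$.
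By (C1), the whole formula evaluates to $F_z(u)$.
The label tree for $\pi$ outputs $+1$ on $x$ if and only if $\pi=\pi_u$.
Hence $f_z(x)=+1$ if and only if $F_z(u)=1$.

\emph{Lower Bound:}
Suppose that there is a learner with running time $\tau=O(n^\beta)=O(N^{c-1})$.
Given a table $F\colon[N]^c\to\{0,1\}$, let $f$ be $+1$ on invalid examples and $2F(u)-1$ on examples that encode~$u$.
Run the learner on $f$ for $\tau$ steps, drawing each random example as the encoding of a uniform $u$ with zero padding.
All examples and membership queries can be answered from~$F$.
Accept if the learner outputs a circuit that is correct on at least $4/5$ of these $N^c$ encodings.
This test has circuits of size $\poly(N)$.

If $F=F_z$, then $f=f_z$, and by Markov's inequality the test accepts with probability at least~$1/2$.
If $F$ is uniform, then by Hoeffding's inequality any fixed circuit passes with probability at most $e^{-0.18N^c}$.
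The learner has at most $2^{O(\tau)}=2^{o(N^c)}$ possible outputs, so the test accepts with probability~$o(1)$.
This contradicts the pseudorandomness of~$F_z$.
\end{proof}

\begin{corollary}\label{cor:deep}
Assume that a local pseudorandom generator exists, and let $j(n)\to\infty$.
Then neither ensembles of at most $j(n)$ trees of size at most $n$ nor satisfy-$j(n)$ DNF formulas with at most $n^2$ terms can be learned in polynomial time, exactly or in the PAC model with membership queries.
\end{corollary}
\begin{proof}
A polynomial-time learner yields a PAC learner with membership queries and running time $O(n^\beta)$ for some~$\beta$.
Let $\ell$ be the constant from Theorem~\ref{thm:deep}.
A disjunction of at most $\ell$ trees is an ensemble of fewer than $2\ell$ trees.
Taking one term per positive leaf, it is also a satisfy-$\ell$ DNF formula with at most $\ell(n+1)$ terms.
For large $n$, it thus belongs to both classes.
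\end{proof}

In the same way, Theorem~\ref{thm:deep} excludes a running time of $g(\ell)\cdot\poly(s,n)$ for every function~$g$.

\section{Extensions}\label{sec:ext}

Proposition~\ref{prop:general} uses nothing about $f$ except its description.
We exploit this in three ways.

\subsection{Weighted Votes and Several Classes}

Suppose that the leaves carry integer scores in $[-W,W]$, as in boosted trees of bounded precision, and that $f$ is the sign of the total score.
In Lemma~\ref{lem:description}, the bound on $\|p^*\|_1$ grows by a factor of $W$ and nothing else changes.

Suppose instead that the leaves carry classes from a set $\Sigma$ and that $f$ is the plurality vote, with ties broken by distinct priorities in $\{0,\dots,|\Sigma|-1\}$.
For $\sigma\in\Sigma$, let $p^*_\sigma$ represent $|\Sigma|$ times the number of trees voting for $\sigma$, plus the priority of~$\sigma$.
Then $\ip{p^*_{f(y)}-p^*_\sigma}{\phi(y)}\ge1$ for all $\sigma\ne f(y)$.
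We keep one vector $p_\sigma$ per class, let $v_r$ be a class maximizing $\ip{p_\sigma}{\phi(y_r)}$, and predict a most frequent vote.
In Line~\ref{line:label}, we add $\phi(y_r)$ to $p_{f(y_r)}$ and subtract it from $p_{v_r}$.
Lemma~\ref{lem:perceptron} applies to the concatenated vectors with $H=2M$ and $\gamma=1$.
On a counterexample, $f(x)$ does not receive a strict majority, so at least $\delta+1$ votes still differ from it.
Hence Lemmas~\ref{lem:blocks} and~\ref{lem:missed}, the analysis of Line~\ref{line:rank}, and the search for thresholds are unchanged.

\begin{proposition}
Theorem~\ref{thm:main} holds for integer leaf scores in $[-W,W]$ with an additional factor $\poly(W)$, and for plurality votes over $\Sigma$ with an additional factor $\poly(|\Sigma|)$.
\end{proposition}

\subsection{Fewer Queries}

Replacing the Perceptron by balanced Winnow, in the form given in~\cite{GLS01}, makes the number of queries polynomial.

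\begin{proposition}
For Boolean features, the running time of Theorem~\ref{thm:main} can be achieved with $\poly(\ell,2^d,n)$ queries.
\end{proposition}
\begin{proof}
Here $A=3\ell d4^d$.
Let $\eta=\ln(1+1/(AK^2))$, so that $1/(2AK^2)\le\eta\le1/(AK^2)$.
Keep the updates of Algorithm~\ref{alg:proxy}, but compute votes and scores from $\sinh(\eta p)$ and $\sinh(\eta q)$, taken entrywise.
These vectors are rational and have the same supports as $p$ and~$q$.

Let $u$ be $p$ or $q$, let $u^*$ be its target, and let $H\le n(n+1)^d$ be its dimension.
As in Proposition~\ref{prop:general}, each update $a$ satisfies $\ip{a}{\sinh(\eta u)}\le0$, $\ip{a}{u^*}\ge1$, and $\|a\|_\infty\le K$.
By convexity,
\[
 \cosh(\eta u_j+\eta a_j)\le\cosh(\eta u_j)\cosh(\eta K)+\tfrac{a_j}{K}\sinh(\eta u_j)\sinh(\eta K).
\]
Thus an update multiplies $\sum_j\cosh(\eta u_j)$ by at most $\cosh(\eta K)\le e^{\eta^2K^2/2}$.
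After $t$ updates we have $\|u\|_\infty\ge t/A$, because $\|u^*\|_1\le A$.
Hence $e^{\eta t/A}\le2He^{t\eta^2K^2/2}$, which gives $t\le4A^2K^2\ln(2H)$.
Each iteration uses $O(n^2+\delta)$ queries, and all numbers have $\poly(\ell,2^d,n)$ bits.
\end{proof}

\subsection{Randomized and Quantum Query Algorithms}

A bounded-error randomized decision tree is a weighted ensemble of arbitrarily many trees that wins every vote by a constant margin.
We can handle this case, and even its quantum generalization.
A total function computed with $d$ quantum queries has degree $O(d^2)$~\cite{ABKRT21}, which leads to a learning time of $2^{O(d^2)}\cdot\poly(n)$ by way of~\cite{BBBKV00}.

\begin{theorem}\label{thm:quantum}
For $d\ge2$, the functions $f\colon\{0,1\}^n\to\{-1,+1\}$ that a randomized or quantum algorithm computes with $d$ queries and error at most $1/3$ can be learned exactly, with classical queries, in $d^{O(d)}\cdot\poly(n)$ time.
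In the quantum case, $d^{o(d)}\cdot\poly(n)$ time is impossible.
\end{theorem}
\begin{proof}
It suffices to treat quantum algorithms.
Let $P(y)$ be the probability of output $+1$ on input $y$, and let $m_i(y)$ be the sum, over all $d$ queries, of the squared amplitude with which feature $i$ is queried.
These are multilinear polynomials of degree at most $2d$~\cite{BBCMW01}, with $m_i\ge0$ and $\sum_im_i\le d$ on $\{0,1\}^n$.
By the hybrid argument~\cite{BBBV97}, the final states on $y$ and $y'$ have distance at most $2\bigl(d\sum_{i\in\diff(y,y')}m_i(y)\bigr)^{1/2}$.
If $f(y)\ne f(y')$, then $|P(y)-P(y')|\ge1/3$, and this distance is at least~$1/6$.
Hence the coefficient vectors $p^*$ of $6P-3$ and $q^*_i$ of $Q_i=144d\,m_i$ satisfy (D1)--(D3) with $\delta=144d^2$ and degree~$2d$.

To bound their norms, let $g$ be any multilinear polynomial of degree at most $2d$ with $|g|\le1$ on $\{0,1\}^n$, and hence on $[0,1]^n$.
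For $\sigma\in\{-1,1\}^n$, replace each entry $-1$ of $\sigma$ by a variable $t$ and substitute into~$g$.
The resulting univariate polynomial is bounded by $1$ on $[0,1]$.
By the extremal growth of Chebyshev polynomials, its absolute value at $t=-1$ is at most $(3+\sqrt8)^{2d}\le36^d$.
Thus $|g(\sigma)|\le36^d$ for all $\sigma$, and by Parseval's identity the coefficient vector of $g$ has norm at most~$36^d$.
Taking $g=2P-1$ gives $\|p^*\|\le3\cdot36^d$.
Taking $g=\sum_i\epsilon_iQ_i/\delta$ and averaging the squared norm over all $\epsilon\in\{-1,1\}^n$ gives $\|q^*\|\le\delta\cdot36^d$.
Proposition~\ref{prop:general} now yields the upper bound.

For the lower bound, Ambainis and de Wolf~\cite{AW14} construct, for each power of two $t$, a surjection $\{0,1\}^{t^2}\to[t^t]$ that is computable with $O(t)$ quantum queries and bounded error.
Composing it with all maps $[t^t]\to\{-1,+1\}$ gives $2^{t^t}$ distinct functions with $n=t^2$ and $d=\Theta(t)$.
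For one of them, the output of the learner has $\Omega(t^t)=d^{\Omega(d)}$ bits.
\end{proof}

\section{Outlook}

The main remaining case is that of few shallow trees.
Is $\ell^{O(d)}\cdot\poly(n)$ time possible for all $\ell$?
This holds for constant $\ell$ and, by Theorem~\ref{thm:main}, for $\ell\ge d^{\Omega(1)}$.
Theorem~\ref{thm:quantum} shows that descriptions with $\delta=\poly(d)$ and $A=2^{O(d)}$ do not by themselves suffice to remove the factor $d^{O(d)}$.

For deep trees, Theorem~\ref{thm:deep} shows that the exponent tends to infinity with $\ell$, but the rate that it provides is very slow.
We do not know whether $s^{\Omega(\ell)}$ time is necessary.

Finally, our hypotheses are not themselves small ensembles, and our running time for weighted votes is polynomial in $W$ rather than in $\log W$.
Removing either limitation would bring the algorithm closer to the models that are used in practice.

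\end{document}
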